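# Order-Optimal Graph Partitioning for Destination Localization on Geometric Graphs in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale Viterbi decoder of Yang et al. follows an agent on a graph with $n$ nodes by partitioning the graph into $m$ clusters and keeping the largest observation in each. We determine how small $m$ can be on evenly populated geometric graphs in a square. We assume Gaussian noise, a long observation time, a worst-case agent that may rest, and a decoder that sees the values in each cluster without their node labels. For fixed density and a fixed, sufficiently large signal-to-noise ratio (SNR), destination error $\ell$ requires $m=\Theta(n\log\ell/\ell)$. Here $\ell$ is measured in connection radii and ranges from a large constant to a small fraction of the side. Fences of logarithmic thickness attain this order, whereas partitions into clusters of comparable size need $m=\Omega(n)$. Our bounds also match for growing density $d$, up to constant factors and a small additive shift of the SNR. For large $d$ they reveal a threshold at SNR $\sqrt{(4/3)\log d}$. At any fixed margin above it, error $O(d^{1/6})$ is achievable however large the square is. At any fixed margin below it, every decoder errs by a constant fraction of the side of a large square, even without partitioning.

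## I. Introduction

Signals on large graphs are often processed after groups of nodes have been merged. Yang, Chen, Maddah-Ali, Grover, Kar and Kovačević [1] applied this idea to *path-signals*, in which a moving agent raises the mean of one noisy node at each time. They partition the graph into $m$ clusters, record the maximum in each, and run Viterbi decoding on the resulting super-graph. On geometric graphs they use a square tessellation, for which decoding $T$ time points costs $O(mT)$. Their bounds and simulations show a tradeoff between $m$, the SNR and the error in the agent's final position.

In this paper, we find the best possible form of that tradeoff. We consider evenly populated geometric graphs in a square, worst-case paths that may rest, and large $T$. We optimize over all partitions and over all decoders that use the unlabelled values in each cluster.

First, we construct a very unbalanced partition. Large rooms, each a single cluster, are separated by fences made of small clusters. Fix the density and a sufficiently large SNR. Rooms of side about $\ell$ and fences of thickness about $\log\ell$ then give error $O(\ell)$ with $O(n\log\ell/\ell)$ clusters (Theorem 1). The rooms cannot simply be left unobserved. False alarms eventually occur on every fence, and the faint signal in a room's maximum lets the decoder recover from them.

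Next, we prove a matching lower bound, including the logarithm, for clusters of arbitrary sizes and shapes (Theorem 2). It also shows that square tessellation saves only a constant factor at fixed SNR. If the error is to be a small fixed fraction of the side, the optimal number of clusters is $\Theta(\sqrt n\log n)$, while tessellation needs $\Theta(n)$.

Finally, we apply both theorems to random geometric graphs whose degree is of order $d\to\infty$. The threshold for destination localization is $\sqrt{(4/3)\log d}$. This is below the level $\sqrt{2\log d}$ at which the agent stands out among its own neighbors.

The closest earlier result is [1, Corollary 1]. It bounds the Hamming error on the tessellated super-graph when the SNR exceeds $2\sqrt{\log(9s)}$, where $s$ is the largest cluster size. The lower bound in [1] concerns growth in $T$ and does not constrain $m$. Detection and tracking of a *random* walk from uncoarsened data are studied in [2]–[4], and worst-case path detection in [5]. These works do not optimize over partitions.

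Several ingredients come from elsewhere. Fences appear in barrier coverage and trap coverage for sensor networks [6], [7], and [1] keeps hubs as singleton clusters in its experiments with SlashBurn. Counting exceedances of a high threshold is standard in sparse detection [8]. Our lower bound uses the unpredictable paths of [9], in a version of the construction in [10], and their use as priors is due to [5]. We combine them with size-biasing [11] and fractional moments from the theory of directed polymers. Viveros [12] showed that rare large weights change the phase diagram of polymers, and the constant $4/3$ reflects a similar effect.

## II. System Model and Problem Formulation: Localization from Clusters

We write $\|\cdot\|$ for the maximum norm, which is within a factor $\sqrt2$ of the Euclidean norm. The standard Gaussian tail is $Q$, and $\log$ is the natural logarithm.

**Definition 1** (Geometric graph). Let $N,d\ge1$ be integers. An *$(N,d)$-graph* has a node set $\mathcal V\subset[0,N)^2$ with between $d$ and $2d$ nodes in each of the $N^2$ unit *cells*. Nodes at Euclidean distance at most $3$ are adjacent, and nodes at distance more than $4$ are not. Every node is adjacent to itself.

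Thus $n=|\mathcal V|=\Theta(dN^2)$, and nodes in touching cells are adjacent. The agent follows an unknown deterministic path $(v_1,\dots,v_T)$ whose consecutive nodes are adjacent. As in [1], the observations are
$$
y_t(v)=\mu\,\mathbf 1\{v=v_t\}+\text{noise}.
$$
The noise variables are independent $\mathcal N(0,1)$, so $\mu>0$ is the SNR.

### A. Cluster Decoders and the Destination Error

Let $\Pi$ be any partition of $\mathcal V$. We write $|\Pi|$ for its number of clusters and $\Pi(v)$ for the cluster containing $v$.

**Definition 2** (Destination error). A *cluster decoder* is a possibly randomized estimate $\hat v_T$ computed from the multisets of values observed in each cluster at each time. Define
$$
R_T(\Pi)=\inf_{\text{cluster decoders}}\ \max_{\text{paths}}\ \mathbb E\|\hat v_T-v_T\|.
$$
Define $R_T^+(\Pi)\le R_T(\Pi)$ in the same way for decoders that also see the whole last frame $y_T$.

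**Remark 1.** A cluster decoder may use maxima, means or any other symmetric statistics. Algorithm 2 of [1] uses only such information. The refinement step in Algorithm 3 of [1] is covered by $R_T^+$. For the partition into singletons, both quantities are the unrestricted minimax error.

### B. Two Length Scales

Fix $\epsilon\in(0,1]$. Throughout, $\lambda_0$ and $C$ denote sufficiently large constants that depend only on $\epsilon$. We state the results relative to a reference SNR
$$
\lambda\ge\max\Big\{\lambda_0,\sqrt{\tfrac43\log d}\Big\}. \tag{1}
$$
Upper bounds assume $\mu\ge\lambda+\epsilon$, and lower bounds assume $\mu\le\lambda-\epsilon$.

Let $a_\pm=\frac12\big(\lambda\pm\sqrt{3\lambda^2-4\log d}\big)$, and set
$$
(w_-,w_+)=\begin{cases}\big(e^{a_-^2/2},\,e^{a_+^2/2}\big),&\lambda^2\le2\log d,\\[2pt] \big(1,\ e^{\lambda^2}/d\big),&\lambda^2>2\log d.\end{cases}
$$
Roughly, $w_-$ is the best attainable accuracy and $w_+$ is the side of the largest useful square in a tessellation. The optimal number of clusters for error $\ell$ will be of order
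$$
M(\ell)=\Big(\frac N\ell\Big)^2x\log(2x),\qquad x=\max\{1,\ell/w_+\}. \tag{2}
$$

**Lemma 1.** Let $F(w,\theta)=w\,(dw^2)^{-\theta}e^{\theta(1+\theta)\lambda^2/2}$.

(a) We have $F(w_+,\theta_+)=1$ for $\theta_+=\min\{1,a_+/\lambda\}\ge\frac12$. If $\lambda^2\le2\log d$, then $F(w_-,\theta_-)=1$ for $\theta_-=a_-/\lambda\in[0,\frac12]$.

(b) For each $w\in[w_-,w_+]$ there is $a\ge0$ such that
$$
we^{-a^2/2}\ge1,\qquad dw^2e^{-(\lambda+a)^2/2}\le\min\{1,we^{-a^2}\}.
$$

*Proof.* See Supplementary Section VI. ∎

## III. Fence Partitioning for Fast Destination Localization

In this section $\mu\ge\lambda+\epsilon$ and $w_-\le\ell\le N$. Put $w=\min\{\ell,w_+\}$, so that $x=\ell/w$. Let
$$
h=\lceil K_0w\rceil,\qquad b=4h,\qquad\delta=10^{-4},
$$
where $K_0\ge1$ is a large constant depending only on $\epsilon$. Divide the plane into *tiles* of side $b$, aligned with the cells, and divide time into *windows* of $h$ points.

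**Lemma 2.** Let $B$ be the set of nodes in a union of $j$ tiles, and consider an interval of $i$ windows. There is a test, based only on the maxima over $B$ during that interval, with the following properties.

- It fires with probability at most $\delta j^2/i$ if the agent does not visit $B$ during the interval.
- It fires with probability at least $1-\delta j^2/i$ if the agent spends at least a quarter of the interval in $B$.

*Proof.* The test counts how often the maximum exceeds a threshold. See Supplementary Section VII. ∎

Let $k=\lceil k_0x\rceil$ and $g=\lceil30\log_2k\rceil$. The absolute constant $k_0$ is chosen so that $k\ge8g$ always holds.

**Definition 3** (Fence partitioning). Group the tiles into *rooms* of $k\times k$ tiles, with side $L=kb$. A *fence tile* is a tile in the first $4g$ rows or the first $4g$ columns of its room. Each fence tile is a cluster. The remaining tiles of each room together form one cluster. Empty clusters are discarded.

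The decoder uses three more units. A *round* is $g$ windows, an *epoch* is $k^4$ rounds, and a *box* is a block of $k^5\times k^5$ tiles. All time units are aligned to end at $T$. Only rooms and boxes that meet $[0,N)^2$ are used. Distances between tiles, or between boxes, refer to their integer indices.

**Algorithm 1: Viterbi Decoding on Fences**

INPUT: The cluster maxima during the last $J$ full epochs.

OUTPUT: A node $\hat v_T$.

1. Apply the test of Lemma 2 to each fence tile in each window.
2. In each round, consider chains of $g$ fence tiles, one per window, with consecutive tiles at distance at most $2$. Raise a *crossing alarm* at the center of a tile if some chain ending there has at least $g/2$ fired tests. Find these tiles by Viterbi decoding.
3. Split each epoch into $g$ intervals of $k^4$ windows. Apply Lemma 2 to each entire room in each interval. Raise a *presence alarm* at the center of the room if at least $g/2$ of its tests fire.
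4. *Mark* a box in an epoch if it or one of its eight neighbors contains an alarm of that epoch. By Viterbi decoding, find boxes $\hat z_1,\dots,\hat z_J$, with consecutive distances at most $3$, that collect the most marks.
5. Consider the alarms of the last epoch in boxes within distance $3$ of $\hat z_J$. Select a latest crossing alarm. If there is none, select any presence alarm, and failing that, the center of $\hat z_J$. Output a node nearest to the selected point.

### A. Analysis of the Localization Error and the Complexity

Call a round *fenced* if the agent spends all of it in fence tiles.

**Lemma 3.** If $s<t$ and $\|v_t-v_s\|\ge L$, then a fenced round lies strictly between times $s$ and $t$.

*Proof.* One coordinate of the agent traverses an interval of length $L$. This interval contains an open subinterval of length $2gb=8gh$ lying in a fence strip. Steps have length at most $4$, so the agent spends at least $2gh-1$ consecutive time points in that subinterval. These contain a full round. ∎

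**Theorem 1** (Fence partitioning). Consider an $(N,d)$-graph. Assume (1), $\mu\ge\lambda+\epsilon$ and $w_-\le\ell\le N$. The fence partition has at most $CM(\ell)$ clusters. If $T$ is large enough to contain $J\ge1+3\log_2N$ epochs, then for every path Algorithm 1 satisfies
$$
\mathbb E\|\hat v_T-v_T\|\le C\ell .
$$
Given the cluster maxima, it uses at most $CM(\ell)T$ operations.

*Proof.* We have $\ell\le L\le C\ell$. There are at most $4(N/\ell)^2$ rooms, each with at most $1+8gk\le Cx\log(2x)$ clusters. A room's maximum is the maximum of its clusters' maxima, and both Viterbi searches have bounded degree. This gives the cluster and operation counts.

*Alarms.* Call an alarm *false* if the agent stays at distance more than $L$ from it throughout its round (for a crossing alarm) or its epoch (for a presence alarm).

Every tile of a chain lies within $2gb\le L$ of the center of the chain's last tile. A false crossing alarm therefore uses only unvisited tiles. Different windows are independent, so a given false crossing alarm occurs with probability at most
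$$
25^g\,2^g\delta^{g/2}=2^{-g}\le k^{-30}.
$$
In Step 3 we have $j=k^2$ and $i=k^4$, so the error bound in Lemma 2 is $\delta$. A given false presence alarm thus also has probability at most $k^{-30}$. A box has at most $2k^{14}$ possible alarms per epoch. Hence
$$
\Pr(\text{a given box has a false alarm in a given epoch})\le2k^{-16}. \tag{3}
$$

Call an epoch *complete* if both of the following hold.

- Each fenced round produces a crossing alarm at a tile visited during that round.
- If the agent visits at most four rooms, then a visited room raises a presence alarm.

In one window the agent visits at most four tiles, so it spends at least a quarter of the window in one of them. In a fenced round, these tiles form an admissible chain. Lemma 2 shows that the required alarm fails with probability at most $2^g\delta^{g/2}\le k^{-30}$.

For the second condition, the agent may favor different rooms in different intervals. We therefore take Step 3 to raise its alarm according to the following pooled count: an interval counts for a room if the test fires in that room *or in one of its eight neighbors*, and the alarm requires at least $g/2$ such intervals. We use the second condition only when the agent's range in the epoch has diameter less than $L$, and we require it only in that case. The visited rooms are then mutual neighbors. In each interval, one of them holds the agent for at least a quarter of the time. So a fixed visited room fails to raise its alarm with probability at most $2^g\delta^{g/2}\le k^{-30}$.

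With this pooled count, a presence alarm is called false if the agent stays at distance more than $2L$ from it. None of the nine rooms is then visited, so the alarm has probability at most $2^g(9\delta)^{g/2}\le k^{-30}$. Thus (3) holds as stated, and an epoch is incomplete with probability at most $(k^4+1)k^{-30}\le2k^{-16}$. By Lemma 3, a complete epoch contains an alarm that is not false.

*The search over boxes.* Let $z_e$ be the box containing the agent at the end of epoch $e$. Since $2L+gk^4b\le k^5b$, we have $\|z_e-z_{e-1}\|\le1$, and every alarm of epoch $e$ that is not false lies in a box within distance $1$ of $z_e$. Therefore
$$
\Pr(z_e\text{ unmarked})\le18k^{-16},\qquad \Pr(z\text{ marked})\le18k^{-16}\quad\text{if }\|z-z_e\|\ge3 .
$$
Let $e_0$ be the last epoch with $\|\hat z_{e_0}-z_{e_0}\|\le2$, or $0$ if there is none. Put $I=J-e_0$. Replacing $\hat z_e$ by $z_e$ for all $e>e_0$ gives an admissible sequence. By optimality, in at least $I/2$ of these last $I$ epochs either $\hat z_e$ is marked or $z_e$ is unmarked.

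Epochs are independent. For $1\le i<J$ there are at most $25\cdot49^i$ possible tails, so
$$
\Pr(I=i)\le25\cdot49^i\,2^i(36k^{-16})^{i/2}=25(588k^{-8})^i .
$$
In the same way, $\Pr(I=J)\le N^2(588k^{-8})^J\le1/N$. This last event contributes at most $1$ to the expected error. On $\{I<J\}$ the error is at most $C(1+I)k^5b$.

*The final selection.* Suppose that $I=0$, that the last epoch is complete, and that it has no false alarm in boxes within distance $5$ of $z_J$. Then Step 5 sees every alarm of that epoch that is not false, and sees no false one.

If it selects a crossing alarm, the agent was within $L$ of that alarm during its round, and within $2L$ at the end of the round. No later round is fenced, since such a round would produce a later alarm. By Lemma 3, $v_T$ is within $3L$ of the alarm.

If it finds no crossing alarm, no round of the epoch is fenced. The agent's range then has diameter less than $L$. A presence alarm is found, and it is within $3L$ of $v_T$.

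Passing to the nearest node at most doubles these distances. Altogether,
$$
\mathbb E\|\hat v_T-v_T\|\le6L+Ck^5b\,(k^{-16}+k^{-8})+1\le C\ell. \qquad\blacksquare
$$

**Remark 2.** Theorem 1 concerns Algorithm 1 with the pooled count in Step 3, as specified in the proof. As in the $O(mT)$ count of [1], the cost of forming the cluster maxima is not included.

## IV. A Lower Bound for All Partitions

In this section $\mu\le\lambda-\epsilon$ and $\Pi$ is arbitrary. The agent will rest and then make an irregular dash to the left or to the right. We show that both dashes are hard to distinguish from pure noise.

### A. An Unpredictable Dash

Let $64\le\ell\le N$ and $H=\lfloor\ell/4\rfloor$. Choose independently a uniform point $X_0\in[N/4,3N/4]^2$, a uniform sign $\varsigma$, and uniform vectors $U_{j,i}\in[-1,1]^2$ for $j,i\ge0$. For $0\le t\le H$, put
$$
X_t=X_0+\Big(\frac{\varsigma t}2,0\Big)+\sum_{s=0}^{t-1}\sum_{j\ge0}\frac{U_{j,\lfloor s/2^j\rfloor}}{8(j+1)^2}.
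$$
The last term moves by at most $1/4$ per step. Thus $X_t$ stays in the square, and its consecutive cells touch or coincide. Let $v_t$ be an independently chosen uniform node in the cell of $X_t$. These nodes form a path.

Every interval $[s,s+k)$ with integers $s\ge0$ and $k\ge1$ contains a dyadic interval of length $2^j>k/4$. The corresponding vector $U_{j,i}$ is independent of everything that determines $X_0,\dots,X_s$. It enters $X_{s+k}$ with coefficient $2^j/(8(j+1)^2)$. Conditioning on all the other variables gives
$$
\Pr(X_{s+k}\in\text{a given cell}\mid\varsigma,X_0,\dots,X_s)\le\pi(k):=\frac{256\log_2^4(2k)}{k^2}. \tag{4}
$$

For $\theta\in(0,1]$, define
$$
\Gamma=e^{\theta(1+\theta)\mu^2/2},\qquad\psi(k)=\Gamma\,(\pi(k)/d)^\theta,\qquad K(s,t)=\min\{\Gamma|\Pi(v_t)|^{-\theta},\ \psi(t-s)\}.
$$
Finally, let
$$
f(0)=1,\qquad f(t)=\sum_{s=0}^{t-1}f(s)K(s,t),\qquad W=\sum_{t=1}^Hf(t).
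$$

**Lemma 4.** If $T\ge N$ and
$$
\mathbb E\min\{1,W\}+\frac4H\sum_{k=1}^H\psi(k)\le\frac1{64}, \tag{5}
$$
then $R_T^+(\Pi)\ge\ell/512$.

*Proof.* For $H_1\le H$, let $W'=\sum_{s<H_1}f(s)\psi(H_1-s)$. Its average over the integers $H_1\in[H/2,H]$ is at most $\frac2H(1+W)\sum_{k\le H}\psi(k)$. Considering $W\le1$ and $W>1$ separately, the average of $\mathbb E\min\{1,W+W'\}$ is at most the left side of (5). We can therefore fix $H_1$ and $X_0$ so that, for each sign,
$$
\mathbb E[\min\{1,W+W'\}\mid X_0,\varsigma]\le1/32. \tag{6}
$$

Let the agent rest at a fixed node in the cell of $X_0$, and then follow $v_1,\dots,v_{H_1}$ during the last $H_1$ time points. We index these points by $1,\dots,H_1$. The earlier data say nothing about $\varsigma$.

For $t<H_1$, let $u_t$ be an independent uniform node of $\Pi(v_t)$, and let $u_{H_1}=v_{H_1}$. Moving the signal from $v_t$ to $u_t$ does not change the law of the decoder's input. By (4), for $s<t<H_1$,
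$$
\Pr(u_t=u\mid\varsigma,u_1,\dots,u_s)\le\min\{|\Pi(u)|^{-1},\ \pi(t-s)/d\}. \tag{7}
$$
The bound $\pi(t-s)/d$ also holds for $t=H_1$.

Fix the sign. Let $P$ be the law of the last $H_1$ full frames with the signal at $(u_t)$, and let $P_0$ be the law of pure noise. If $u'$ is an independent copy of $u$, then
$$
Z=\frac{dP}{dP_0}=\mathbb E_{u'}\prod_te^{\mu y_t(u'_t)-\mu^2/2}.
$$
Under $P$, condition on $v$, on $u$, and on the variables $\Lambda_t=e^{\mu y_t(u_t)-\mu^2/2}$. The factors with $u_t'\ne u_t$ are independent with mean $1$. So the conditional mean of $Z$ is at most $1+Y$, where
$$
Y=\sum_{\emptyset\ne S\subseteq\{1,\dots,H_1\}}\Pr\nolimits_{u'}(u'_t=u_t\text{ for all }t\in S)\prod_{t\in S}\Lambda_t .
$$
The $\Lambda_t$ are independent of each other and of $(v,u)$, and $\mathbb E\Lambda_t^\theta=\Gamma$. Subadditivity of $y\mapsto y^\theta$ and (7) give $\mathbb E[Y^\theta\mid v,u]\le W+W'$. Here $W'$ accounts for the sets $S$ that contain $H_1$.

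By Jensen's inequality and (6), the Hellinger affinity satisfies
$$
\mathbb E_{P_0}\sqrt Z=\mathbb E_PZ^{-1/2}\ge\mathbb E(1+Y)^{-1/2}\ge1-\mathbb E\min\{1,Y^\theta\}\ge\frac{31}{32}.
$$
Hence $\mathrm{TV}(P,P_0)\le\sqrt{1-(31/32)^2}\le1/4$. The laws for the two signs are thus within total variation distance $1/2$.

For one of the signs, the first coordinate of $\hat v_T$ lies on the wrong side of that of $X_0$ with probability at least $1/4$, with ties assigned to one fixed side. The error is then at least $H_1/4-1\ge H_1/8$. Some path therefore has expected error at least $H_1/32\ge\ell/512$. ∎

### B. The Contribution of Small Clusters

Suppose that $1\le w\le e^{\lambda^2}$ and $F(w,\theta_0)\le1$ for some $\theta_0\in[\frac12,1]$. Set
$$
\gamma=\lambda^{-2},\qquad\theta=\max\{\theta_0,\tfrac12+\gamma\},\qquad\eta_0=5e^{-3\epsilon\lambda/8},\qquad\omega(k)=(1+k/w)^\gamma .
$$
We measure the agent's exposure to small clusters by
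$$
\nu_t=\frac{\eta_0\,dw}{|\Pi(v_t)|}\,\mathbf 1\{|\Pi(v_t)|<dw^2\},\qquad V_t=\sum_{1\le s\le t}\nu_s .
$$
If $w=1$, we set $\nu_t=0$ instead.

**Lemma 5.** With $\eta=C\lambda^{10}\eta_0$, we have $\sum_{k\ge1}\psi(k)\le\eta w$ and
$$
G(t):=\sum_{s=0}^tf(s)\omega(s)\le e^{2\eta+4V_t}\qquad(0\le t\le H).
$$

*Proof.* See Supplementary Section VIII. ∎

The weight $\omega$ grows polynomially, so it can absorb a logarithmic amount of exposure. This is the source of the logarithm in the lower bound.

**Theorem 2** (All partitions). Consider an $(N,d)$-graph and any partition $\Pi$. Assume (1), $0<\mu\le\lambda-\epsilon$ and $T\ge N\ge64$.

(a) If $64\le\ell\le N$ and $|\Pi|\le M(\ell)$, then $R_T(\Pi)\ge\ell/512$. If also $\ell\ge w_+$, the same bound holds for $R_T^+(\Pi)$.

(b) If every cluster has at least $dw_+^2$ nodes, then $R^+_T(\Pi)\ge N/512$.

(c) If $\lambda^2=\frac43\log d$, then $R^+_T(\Pi)\ge N/512$.

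(d) If $w_-\ge C$, then $R^+_T(\Pi)\ge\min\{w_-,N\}/512$.

*Proof.* We write $o(1)$ for quantities that tend to $0$ as $\lambda\to\infty$, uniformly in everything except $\epsilon$. In particular, $\eta=o(1)$.

(a) First let $\ell<w_+$, so that $|\Pi|<(N/\ell)^2$. A cluster of diameter less than $\ell/2$ meets at most $(\ell/2+2)^2\le\ell^2$ cells. Some cluster therefore contains two nodes at distance at least $\ell/2$. Agents resting at these two nodes give the same law for the cluster data, so $R_T(\Pi)\ge\ell/4$.

Now let $\ell\ge w_+$, and apply Lemma 5 with $(w,\theta_0)=(w_+,\theta_+)$. The second term of (5) is at most $32\eta w/\ell=o(1)$. It remains to bound the first.

Since $X_0$ is uniform, $\Pr(v_t=v)\le4/(dN^2)$ for every node $v$. Also $\sum_v|\Pi(v)|^{-1}=|\Pi|$. Writing $\chi=\log(2x)$, we obtain
$$
\mathbb E\nu_t\le\frac{4\eta_0w|\Pi|}{N^2}\le\frac{4\eta_0\chi}\ell,\qquad\mathbb EV_H\le\eta_0\chi. \tag{8}
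$$
If $\gamma\chi\le56$, then $\mathbb EV_H\le56\lambda^2\eta_0=o(1)$. Since $W\le e^{2\eta+4V_H}-1$, we get $\mathbb E\min\{1,W\}=o(1)$.

If $\gamma\chi>56$, split the sum defining $W$ at $H_0=w\sqrt x\le H$. Lemma 5 gives
$$
W\le\big(e^{2\eta+4V_{H_0}}-1\big)+\frac{e^{2\eta+4V_H}}{\omega(H_0)} .
$$
By (8), $\mathbb EV_{H_0}\le4\eta_0\chi/\sqrt x\le8\eta_0$. So the first term tends to $0$ in probability.

For the second term, $\omega(H_0)\ge x^{\gamma/2}\ge e^{\gamma\chi/4}$. Markov's inequality gives $\Pr(4V_H>\gamma\chi/8)\le32\lambda^2\eta_0=o(1)$. Outside this event, the second term is at most $e^{1-\gamma\chi/8}\le e^{-6}$. Thus $\mathbb E\min\{1,W\}\le e^{-6}+o(1)$.

In both cases (5) holds once $\lambda_0$ is large, and Lemma 4 applies.

(b) Take $\ell=N$ and $(w,\theta_0)=(w_+,\theta_+)$. Now $V_H=0$, so $W\le e^{2\eta}-1$. Also $dw^2\le n\le2dN^2$, so the second term of (5) is $o(1)$.

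(c) Here $F(1,\frac12)=1$. Take $\ell=N$ and $(w,\theta_0)=(1,\frac12)$. Again $V_H=0$, and both terms of (5) are $o(1)$.

(d) Since $w_->1$, we have $\lambda^2<2\log d$. Take $w=w_-$, $\theta=\theta_-\in(0,\frac12]$ and $\ell=\min\{w,N\}$. Lemma 1 and $\mu^2\le\lambda^2-\epsilon\lambda$ give $\Gamma(dw^2)^{-\theta}\le e^{-\theta\epsilon\lambda/2}/w$. Since $w\le e^{\lambda^2/8}$, we also have $256\log_2^4(2w)\le e^{\epsilon\lambda/4}$. Therefore
$$
\sum_{k\le H}\psi(k)\le\frac{e^{-\theta\epsilon\lambda/4}}w\sum_{k\le w}\Big(\frac wk\Big)^{2\theta}\le e^{-\epsilon a_-/4}\Big(1+\frac{a_-^2}2\Big).
$$
This is at most $1/200$ when $w_-\ge C$. As $K(s,t)\le\psi(t-s)$, it follows that $W\le\sum_{r\ge1}200^{-r}$. Hence (5) holds. ∎

## V. A Case Study on Grids and Random Geometric Graphs

Let $m^*(\ell)$ be the least $|\Pi|$ for which $\limsup_{T\to\infty}R_T(\Pi)\le\ell$. In this section we take $\epsilon=1$.

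### A. Fixed Density

This case includes the grid with one node per cell.

**Corollary 1.** Fix $d$ and $\mu\ge1+\max\{\lambda_0,\sqrt{(4/3)\log d}\}$. There is $\ell_0$ such that, uniformly over $(N,d)$-graphs and $\ell_0\le\ell\le N/1024$,
$$
m^*(\ell)=\Theta\Big(\frac{n\log\ell}{\ell}\Big).
$$
Any partition that achieves such an error with cluster sizes within a fixed factor of each other has $\Omega(n)$ clusters. The constants may depend on $d$, $\mu$ and that factor.

*Proof.* Apply Theorem 1 with $\lambda=\mu-1$ and length $\ell/C$. Apply Theorem 2(a) with $\lambda=\mu+1$ and length $1024\ell$. In both cases $w_\pm$ are constants, so (2) has the stated order. For the last claim, Theorem 2(b) forces one cluster to have bounded size, and then all clusters do. ∎

### B. Growing Density

The random geometric graph of [1] has Poisson nodes of intensity $\rho$ in the unit square and connection radius $r<1$. Allow resting, rescale by $N=\lceil3/r\rceil$, and put $d=\lceil2\rho/(3N^2)\rceil$. If $\rho r^2/\log(2/r)\to\infty$, a Chernoff bound shows that, with probability tending to $1$, every cell count is within a third of its mean. The graph is then an $(N,d)$-graph.

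Define
$$
(\kappa_-,\kappa_+)=\begin{cases}\Big(\frac18\big(\sqrt\beta-\sqrt{3\beta-4}\big)^2,\ \frac18\big(\sqrt\beta+\sqrt{3\beta-4}\big)^2\Big),&\frac43\le\beta\le2,\\[4pt](0,\ \beta-1),&\beta>2.\end{cases}
$$

**Corollary 2.** Consider $(N,d)$-graphs with $d\to\infty$, $N=d^{\alpha+o(1)}$ and $\mu^2=\beta\log d$, for fixed $\alpha,\beta>0$. Let $T$ be sufficiently large for each graph.

(a) If $\beta<4/3$, every decoder has worst-case error at least $N/512$, even with all the data.

(b) If $4/3<\beta<2$ and $\alpha>\kappa_-$, the minimax error with all the data is $d^{\kappa_-+o(1)}$. If $\beta>2$, it is $O(1)$.

(c) If $\beta>4/3$ and $\kappa_-<\kappa<\alpha$, then
$$
m^*(d^\kappa)=d^{\,2\alpha-\kappa-\min\{\kappa,\kappa_+\}+o(1)} .
$$

*Proof.* Part (a) is Theorem 2(c). If $\beta>4/3$, both choices $\lambda=\mu\pm1$ give $w_-=d^{\kappa_-+o(1)}$ and $w_+=d^{\kappa_++o(1)}$. Part (b) follows from Theorem 1 with $\ell=w_-$ and from Theorem 2(d). Part (c) follows from Theorem 1, Theorem 2(a) and (2). ∎

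**Remark 3.** The transition occurs within any fixed additive margin. At $\lambda=\sqrt{(4/3)\log d}$ we have $w_-=d^{1/6}$. For each fixed $\epsilon$, large $d$ and $N\ge64$, the two theorems give error $O(d^{1/6})$ when $\mu\ge\lambda+\epsilon$, and error at least $N/512$ when $\mu\le\lambda-\epsilon$. The upper bound is trivial if $N<d^{1/6}$.

**Remark 4.** The theorems also locate the limit of square tessellation. Suppose $\mu\ge1+\max\{\lambda_0,\sqrt{2\log d}\}$ and $N$ is sufficiently large. The partition into tiles refines the fence partition, so Algorithm 1 can run on it. Squares with about $e^{2(\mu-1)^2}/d$ nodes therefore allow an error proportional to their side. By Theorem 2(b), squares with at least $e^{2(\mu+1)^2}/d$ nodes force an error proportional to $N$. For comparison, the closed-form Hamming guarantee in [1] applies to squares with fewer than $e^{\mu^2/4}/9$ nodes.

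## VI. Supplementary: Proof of Lemma 1

The numbers $a_\pm$ are the roots of
$$
\varphi(a)=a^2-\lambda a+\log d-\lambda^2/2 .
$$
If $\lambda^2\le2\log d$, then $0\le a_-\le\lambda/2\le a_+\le\lambda$. Otherwise $a_-<0$ and $a_+>\lambda$. Part (a) follows from the identities
$$
\log F(e^{a^2/2},a/\lambda)=-(a/\lambda)\varphi(a),\qquad F(e^{\lambda^2}/d,1)=1 .
$$

For (b), take $a=\min\{\lambda,\sqrt{2\log w}\}$. The first inequality is immediate.

If $w\le e^{\lambda^2/2}$, then $a\in[a_-,a_+]$. Hence $dw^3e^{-(\lambda+a)^2/2}=e^{\varphi(a)}\le1$. This is the second inequality, because $we^{-a^2}=1/w\le1$.

If $w>e^{\lambda^2/2}$, then $a=\lambda$ and $w\le w_+=e^{\lambda^2}/d$. Thus $dw^2e^{-2\lambda^2}\le we^{-\lambda^2}\le1$. ∎

## VII. Supplementary: Proof of Lemma 2

Take $a$ from Lemma 1(b). Put
$$
\tau=\lambda+a+\epsilon/2,\qquad q=Q(\tau),\qquad p=Q(a-\epsilon/2)\le Q(\tau-\mu).
$$
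Integrating the Gaussian density over $[a-\epsilon/2,a]$ gives $p\ge c_0e^{-a^2/2}$ with $c_0=\epsilon/6$. Also $q\le\zeta e^{-(\lambda+a)^2/2}$ with $\zeta=e^{-\epsilon\lambda/2}$. By Lemma 1(b),
$$
wp\ge c_0,\qquad dw^2q\le\zeta\min\{1,wp^2/c_0^2\},\qquad q\le\zeta p/c_0. \tag{9}
$$
A tile has at most $s_0=128K_0^2dw^2$ nodes. Once $K_0$ is fixed, a large $\lambda_0$ ensures $s_0q\le1/2$ and $q\le p/2$.

Choose $\tau_j\ge\tau$ with $Q(\tau_j)=q/j$. The ratio $Q(y-\mu)/Q(y)$ increases with $y$, so $Q(\tau_j-\mu)\ge p/j$. When the agent is outside $B$, the maximum over $B$ exceeds $\tau_j$ with probability
$$
q_B=1-(1-q/j)^{|B|}\le s_0q .
$$
When the agent is inside $B$, this probability is at least
$$
q_B+(1-q/j)^{|B|-1}\,\frac{p-q}j\ge q_B+\frac p{4j}.
$$

Let the test fire if the number of exceedances in the $ih$ time points is at least $ih\,(q_B+p/(32j))$. To bound the miss probability, monotonicity lets us lower the exceedance probability at each visit to exactly $q_B+p/(4j)$. Under either hypothesis of the lemma, the mean count is then at least $ihp/(32j)$ away from the cutoff, on the correct side. The variance is at most $ih(s_0q+p)$.

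By Chebyshev's inequality and (9), both error probabilities are at most
$$
\frac{1024j^2}{i}\cdot\frac{s_0q+p}{hp^2}\le\frac{1024j^2}{i}\Big(\frac{128K_0\zeta}{c_0^2}+\frac1{K_0c_0}\Big).
$$
Choosing first $K_0$ and then $\lambda_0$ large makes this at most $\delta j^2/i$. ∎

## VIII. Supplementary: Proof of Lemma 5

Since $0\le\theta-\theta_0\le\gamma$ and $\theta\le1$, we have $F(w,\theta)\le e^{3/2}<5$. Together with $\mu^2\le\lambda^2-\epsilon\lambda$ and $\theta\ge1/2$, this gives
$$
\Gamma(dw^2)^{-\theta}\le\frac{\eta_0}w,\qquad\psi(k)\le\frac{256\eta_0}w\log_2^4(2k)\Big(\frac wk\Big)^{2\theta}. \tag{10}
$$
As $1+2\gamma\le2\theta\le2$,
$$
\sum_{k\ge1}\psi(k)\le256\eta_0w\sum_{k\ge1}\log_2^4(2k)\,k^{-1-2\gamma}\le C\gamma^{-5}\eta_0w\le\eta w .
$$

Define $A(k)=\eta_0/w$ for $k<w$, and $A(k)=\psi(k)$ for $k\ge w$. Apply the inequality $y^\theta\le1+y\mathbf 1\{y>1\}$ to $y=dw^2/|\Pi(v_t)|$. With (10), it gives
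$$
K(s,t)\le A(t-s)+\nu_t\mathbf 1\{t-s<w\}. \tag{11}
$$
When $w=1$ the indicator vanishes, so (11) also holds with $\nu_t=0$.

For $k<w$ we have $\omega(k)\le2$. Group the remaining $k$ into the ranges $[2^iw,2^{i+1}w)$. By (10) and $\log w\le\lambda^2$,
$$
\sum_{k\ge1}A(k)\omega(k)\le2\eta_0+C\eta_0\sum_{i\ge0}(i+\lambda^2)^42^{-\gamma i}\le\eta ,
$$
provided the constant in the definition of $\eta$ is large enough.

Now multiply the recursion for $f(t)$ by $\omega(t)\le\omega(s)\omega(t-s)$, apply (11), and sum over time. We obtain
$$
G(t)\le1+\eta G(t)+2\sum_{s=1}^t\nu_sG(s-1).
$$
For large $\lambda_0$ we have $\eta\le1/2$, so $G(t)\le1+2\eta+4\sum_{s\le t}\nu_sG(s-1)$. Induction on $t$ gives
$$
G(t)\le(1+2\eta)\prod_{s=1}^t(1+4\nu_s)\le e^{2\eta+4V_t}. \qquad\blacksquare
$$
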